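# SPURIOUS LOCAL MAXIMIZERS IN THE SYMMETRIC LOW RANK ORTHOGONAL APPROXIMATION OF AN ORTHOGONALLY DECOMPOSABLE TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shifted polar iteration for symmetric low rank orthogonal approximation converges to a KKT point for every tensor. We ask whether a stable limit must consist of true components when the tensor is exactly orthogonally decomposable, as it does in rank one. The answer is negative for every order $m\ge3$. For each rank $r\ge250m$ and each dimension $n>r$, and for an open set of weights, there is a nondegenerate local maximizer none of whose columns is a component. The iteration converges to it linearly from an open set of initial points. For large $m$, rank $(2+o(1))m$ suffices. For even orders we show that a local maximizer is spurious exactly when its multiplier matrix has a negative eigenvalue, and that appending $r$ zero coordinates removes all such points. When $r=n\ge250m$, a perturbation of norm at most $15m^2/n$ of the unit diagonal tensor creates a nonglobal local maximizer.

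**Key words:** *orthogonally decomposable tensor, low rank orthogonal approximation, Stiefel manifold, spurious local maximizer, polar decomposition*

**Mathematics Subject Classification:** *15A69, 90C26, 65K10*

---

## 1 Introduction

Orthogonally decomposable (odeco) tensors are the higher order analogues of symmetric matrices written in an eigenbasis. They arise as whitened moments and cumulants in signal processing and machine learning, where their components are the parameters to be estimated [1, 5]. A standard way of extracting $r$ components at once is to compute a symmetric low rank orthogonal approximation (SLROA), by maximizing a sum of squared diagonal entries over the Stiefel manifold [4].

The convergence of algorithms for this problem is well understood. Du and Hu [7] combined the polar decomposition with the shift of [11], and proved that the resulting iteration converges to a KKT point for every tensor. Related convergence results and linear rates can be found in [10, 13]. These theorems do not identify the limit. The basic test of correctness is the noiseless one: *if the input is odeco, does every stable limit consist of components of the input?*

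For $r=1$ the answer is yes [1, 6], and this fact underlies deflation methods. For $r=n$ the objective is the contrast of Comon [5], and the absence of spurious local maxima is a long-standing question in independent component analysis. Simultaneous iterations are studied in [8, 14], and a closely related conjecture for the $\ell^4$ norm is posed in [16]. Other objectives for odeco tensors are analyzed in [2, 9]. To our knowledge, no spurious local maximizer of SLROA was known for an odeco tensor, at any order or rank.

We show that such points exist at every order, for all sufficiently large $r<n$. The construction starts from a frame of $r$ components and reflects it along their sum. The reflection is a saddle point, but its positive curvature is only of order $1/r$. A small tilt towards heavier, omitted components turns it into a strict local maximizer. Its multiplier matrix is indefinite, so it is not a fixed point of the unshifted polar iteration. The shift that guarantees convergence makes it an attractor. For even orders we prove that an indefinite multiplier is the only way in which a local maximizer can be spurious.

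The reflection is, up to sign, a basic example in the study of entrywise norms on the orthogonal group [3]. Lemma 3.3 follows the saddle avoidance argument of [12]. In Section 5 we test the Hessian along a plane rotation attached to a largest entry. We recall this device from work on the $\ell^4$ problem and do not claim it as new. We do not settle Comon's case $r=n$ for odd orders or for weights of mixed signs.

Section 2 describes the problem and states the main results, and Section 3 collects three lemmas. Section 4 constructs the spurious local maximizers. Section 5 characterizes them for even orders, and Section 6 concerns full rank. Section 7 contains some final remarks.

## 2 Preliminaries and Algorithmic Description

### 2.1 Notation

Let $m\ge3$. For a symmetric tensor $\mathcal A\in\mathrm S(\otimes^m\mathbb R^n)$, we write $\mathcal A\mathbf x^k$ for its contraction with $k$ copies of $\mathbf x$ and $\|\mathcal A\|$ for its Hilbert–Schmidt norm. We put $\rho(\mathcal A):=\max_{\|\mathbf x\|=1}|\mathcal A\mathbf x^m|$. By Banach's theorem (see [7, Section 2.1]), $|\mathcal A\mathbf x^{m-2}\mathbf y^2|\le\rho(\mathcal A)$ for unit vectors $\mathbf x,\mathbf y$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

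A tensor is *odeco* if, in some orthonormal basis,

$$\mathcal A=\sum_{j=1}^n\kappa_j\mathbf e_j^m. \tag{2.1}$$

Everything below is invariant under orthogonal changes of coordinates, so we take this basis to be the standard one. The numbers $\kappa_j$ are the *weights*. The vectors $\pm\mathbf e_j$ with $\kappa_j\neq0$ are the *components*, and the number of nonzero weights is $\operatorname{rank}\mathcal A$.

### 2.2 The approximation problem and the algorithm

Let $\mathrm{St}(r,n):=\{X\in\mathbb R^{n\times r}:X^\top X=I\}$. For $X=[\mathbf x_1,\dots,\mathbf x_r]\in\mathrm{St}(r,n)$, the best coefficients in the approximation $\sum_i\lambda_i\mathbf x_i^m$ of $\mathcal A$ are $\lambda_i:=\mathcal A\mathbf x_i^m$. The SLROA problem is therefore

$$\max_{X\in\mathrm{St}(r,n)}\ f(X):=\sum_{i=1}^r(\mathcal A\mathbf x_i^m)^2. \tag{2.2}$$

Put

$$K(X):=[\mathcal A\mathbf x_1^{m-1},\dots,\mathcal A\mathbf x_r^{m-1}],\qquad G(X):=K(X)\operatorname{diag}(\lambda_1,\dots,\lambda_r),$$

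so that $\nabla f=2mG$. A feasible $X$ is a *KKT point* if $G(X)=XS$ for a symmetric matrix $S$, called its *multiplier*.

For an odeco tensor, we call $X$ *exact* if every column with $\lambda_i\ne0$ is a component. A local maximizer that is not exact is *spurious*. A frame that merely selects components of smaller weight is not counted as spurious.

**Algorithm A** ([7], without the stopping test)

*Input:* $\mathcal A$, $X^{(0)}\in\mathrm{St}(r,n)$, a shift $\gamma>0$ and a proximal parameter $\epsilon\ge0$.

Set $\sigma:=(\gamma+\epsilon)/m$. For $p=0,1,2,\dots$, let

$$X^{(p+1)}=\Phi(X^{(p)}):=\text{the polar orthonormal factor of }\ G(X^{(p)})+\sigma X^{(p)}.$$

By [7, Theorem 2.1], every sequence generated by Algorithm A converges to a KKT point if

$$\gamma>m\max\{2\sqrt r,\,m-1\}\,\rho(\mathcal A)^2. \tag{2.3}$$

The same holds if $\gamma>m(m-1)\rho(\mathcal A)^2$ and $\epsilon>0$.

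Our main results are the following. A local maximizer is *nondegenerate* if the Hessian of $f$ on the manifold is negative definite there.

**Theorem 2.1 (Spurious Attractors).** *For every $m\ge3$ there is an integer $r_0(m)\le250m$, with $\limsup_{m\to\infty}r_0(m)/m\le2$, that has the following property. Whenever $n>r\ge r_0(m)$, the statements below hold for all tensors (2.1) with weights in some nonempty open subset of $\mathbb R^n$.*

(a) *Problem (2.2) has a nondegenerate local maximizer $X$ with all $\lambda_i>0$ and with no zero entry. Moreover, $\|X-F\|>1$ for every $F\in\mathrm{St}(r,n)$ whose columns are components.*

(b) *For every $\gamma>m(m-1)\rho(\mathcal A)^2$ and $\epsilon\ge0$, Algorithm A converges linearly to $X$ from a neighborhood of $X$.*

(c) *If $m$ is even, there are at least $2^{n-1}$ such points, no two of which differ by a signed permutation of the columns.*

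**Theorem 2.2 (Even Orders).** *Let $m\ge4$ be even and let $\mathcal A$ be odeco.*

(a) *A local maximizer of (2.2) is spurious if and only if its multiplier has a negative eigenvalue.*

(b) *Suppose that $n\ge r+\operatorname{rank}\mathcal A$, or that all nonzero weights have the same sign. Then there is no spurious local maximizer. Under (2.3), Algorithm A converges to an exact point from almost every initial point.*

*Proof of Theorems 2.1 and 2.2.* The first is proved at the end of Section 4. The second follows from Theorem 5.1, Corollary 5.2 and Lemma 3.3. □

## 3 Technical Lemmas

A matrix $V=[\mathbf v_1,\dots,\mathbf v_r]$ is tangent to $\mathrm{St}(r,n)$ at $X$ if and only if $X^\top V$ is skew-symmetric.

**Lemma 3.1 (Second Variation).** *At a KKT point $X$ with multiplier $S$, the Hessian of $f$ on $\mathrm{St}(r,n)$ is the quadratic form $2mH$, where*

$$H(V):=(m-1)\sum_{i=1}^r\lambda_i\,\mathcal A\mathbf x_i^{m-2}\mathbf v_i^2+m\sum_{i=1}^r(\mathcal A\mathbf x_i^{m-1}\mathbf v_i)^2-\operatorname{tr}(VSV^\top). \tag{3.1}$$

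*Proof.* Along a feasible curve through $X$ with velocity $V$ and acceleration $W$, the second derivative of $f$ is $\nabla^2f(X)[V,V]+2m\langle XS,W\rangle$. The first term is $2m$ times the first two terms of (3.1). Differentiating the constraint twice gives $X^\top W+W^\top X=-2V^\top V$. Hence $\langle XS,W\rangle=-\operatorname{tr}(VSV^\top)$. □

We call $X$ a *second order KKT point* if $H\le0$ on its tangent space. Every local maximizer has this property.

**Lemma 3.2 (Local Dynamics).** *Let $X$ be a KKT point. Suppose that $\sigma>(m-1)\rho(\mathcal A)^2$ and that $P:=S+\sigma I$ is positive definite. Then $\Phi$ is analytic near $X$, $\Phi(X)=X$, and the eigenvalues of $D\Phi(X)$ are positive.*

(a) *If $H$ is negative definite, then Algorithm A converges linearly to $X$ from a neighborhood of $X$.*

(b) *If $H$ takes a positive value, then $D\Phi(X)$ has an eigenvalue greater than $1$.*

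*Proof.* The matrix $G(X)+\sigma X=XP$ has full rank, and the polar factors are analytic on matrices of full rank. This gives the first two claims.

Let $L:=D\Phi(X)$. Differentiating the polar decomposition along a tangent vector $V$ gives

$$(LV)P+X\dot P=DG(X)[V]+\sigma V$$

with $\dot P$ symmetric. The matrix $X\dot P$ is normal to the manifold. Thus, for the inner product $\langle V,W\rangle_P:=\operatorname{tr}(VPW^\top)$ on the tangent space,

$$\langle LV,W\rangle_P=\langle DG(X)[V]+\sigma V,\,W\rangle.$$

The right side is symmetric in $V$ and $W$, so $L$ is self-adjoint. Taking $W=V$, we obtain

$$\langle LV,V\rangle_P=H(V)+\langle V,V\rangle_P\ge\big(\sigma-(m-1)\rho(\mathcal A)^2\big)\|V\|_F^2.$$

The eigenvalues are therefore positive, and (b) follows. In case (a) they all lie in $(0,1)$, so $\Phi$ is a contraction in a chart at $X$. □

**Lemma 3.3 (Almost Every Initial Point).** *Under (2.3), Algorithm A converges to a second order KKT point from almost every initial point.*

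*Proof.* On $\mathrm{St}(r,n)$ we have $\|G(X)\|_F\le\sqrt r\rho(\mathcal A)^2<\sigma$. Hence $\Phi$ is analytic everywhere, and Lemma 3.2 applies at every KKT point. Each connected component of the manifold contains a KKT point, where $D\Phi$ is invertible. By analyticity, $D\Phi$ is singular only on a null set. Preimages of null sets under $\Phi$ are therefore null.

Let $X$ be a KKT point that is not second order. By Lemma 3.2(b) and the center-stable manifold theorem [15, Theorem III.7], $X$ has a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these KKT points. An orbit converging to one of them eventually meets one of the corresponding submanifolds, so its initial point lies in a fixed null set. Every orbit converges to a KKT point by [7, Theorem 2.1], and the claim follows. □

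## 4 The Spurious Local Maximizers

Let $k:=n-r\ge1$, and identify $\mathbb R^r$ with the span of the first $r$ coordinates of $\mathbb R^n$. Put

$$\mathbf g:=\frac{\mathbf e_1+\dots+\mathbf e_r}{\sqrt r},\qquad \mathbf h:=\frac{\mathbf e_{r+1}+\dots+\mathbf e_n}{\sqrt k}.$$

Let $\Pi:=I_r-\mathbf g\mathbf g^\top$ be the projector onto $U:=\{\mathbf u\in\mathbb R^r:\mathbf u\perp\mathbf g\}$. For $t\in(0,1)$ and $s:=\sqrt{1-t^2}$, define

$$\mathbf y:=-t\mathbf g-s\mathbf h,\qquad \mathbf z:=s\mathbf g-t\mathbf h,\qquad X:=\Pi+\mathbf y\mathbf g^\top\in\mathrm{St}(r,n). \tag{4.1}$$

The upper $r\times r$ block of $X$ has diagonal entries $a$ and off-diagonal entries $-b$, and every entry of the lower block equals $-w$, where

$$b:=\frac{1+t}{r},\qquad a:=1-b,\qquad w:=\frac{s}{\sqrt{rk}}.$$

We use the abbreviations

$$\delta:=(-b)^{m-2},\quad \mu:=a^{m-2}-\delta,\quad \alpha:=a^{m-1}+b\delta,\quad \beta:=\alpha-(1+t)\delta, \tag{4.2}$$

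and $\nu:=\beta/t$. The tensor is

$$\mathcal A:=\sum_{j\le r}\mathbf e_j^m+(-1)^{m-1}c\sum_{j>r}\mathbf e_j^m,\qquad c:=\nu\,w^{2-m}. \tag{4.3}$$

To motivate the construction, fix $c=C(rk)^{m/2-1}$ instead and let $t$ run over $[-1,1]$. For fixed $m$ and $C$,

$$f(X)=r-2m(1+t)-2C(1-t^2)^{m/2}+O(1/r).$$

The exact frame is at $t=-1$. For large $C$, the term containing $C$ is a barrier that creates a second local maximum in $(0,1)$. We must show that no other direction leads around the barrier.

**Theorem 4.1 (A Tilted Reflection).** *The point (4.1) is a nondegenerate local maximizer of (2.2) for the tensor (4.3) in each of the following cases:*

(a) *$m\ge3$, $r\ge250m$ and $t=4/5$;*

(b) *$\eta>0$ is fixed, $m$ is sufficiently large in terms of $\eta$, $r\ge(2+\eta)m$ and $t=m^{-1/4}$.*

*In both cases $\alpha,\nu>0$, all $\lambda_i$ have a common value $\lambda\in(0,1]$, and the multiplier is $\lambda(\alpha\Pi-\nu\mathbf g\mathbf g^\top)$.*

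*Proof.* There are four parts.

**Part I. The KKT condition.** The entries of $K(X)$ are $\kappa_jX_{ji}^{m-1}$. Since $(-b)^{m-1}=-b\delta$ and $rb=1+t$, its upper block is $\alpha\Pi+\beta\mathbf g\mathbf g^\top$. For $j>r$ we have $\kappa_jX_{ji}^{m-2}=-\nu$, so its lower block is $\nu s\,\mathbf h\mathbf g^\top$. As $\beta=\nu t$,

$$K(X)=\alpha\Pi-\nu\,\mathbf y\mathbf g^\top=XS_0,\qquad S_0:=\alpha\Pi-\nu\,\mathbf g\mathbf g^\top.$$

The $\lambda_i$ are the diagonal entries of $X^\top K(X)=S_0$, so they all equal

$$\lambda:=\alpha-\frac{\alpha+\nu}{r}.$$

Thus $X$ is a KKT point with multiplier $\lambda S_0$. Parts III and IV show that $\alpha,\nu,\lambda>0$. Then also $\lambda\le\alpha\le a+b=1$.

**Part II. The Hessian.** Every skew-symmetric $r\times r$ matrix has the form

$$\Omega=B+\mathbf u\mathbf g^\top-\mathbf g\mathbf u^\top,\qquad B^\top=-B,\quad B\mathbf g=0,\quad\mathbf u\in U.$$

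The orthogonal complement of the range of $X$ is spanned by $\mathbf z$ and by the space $U'$ of vectors orthogonal to both $\mathbb R^r$ and $\mathbf h$. Every tangent vector is therefore

$$V=X\Omega+\mathbf z(\mathbf u'+\xi\mathbf g)^\top+E,$$

where $\mathbf u'\in U$, $\xi\in\mathbb R$, and the columns of $E$ lie in $U'$. Put $\mathbf p:=t\mathbf u+s\mathbf u'$ and $\mathbf q:=s\mathbf u-t\mathbf u'$. Then

$$V=B+\mathbf u\mathbf g^\top+\mathbf g\mathbf p^\top+\mathbf h\mathbf q^\top+\xi\,\mathbf z\mathbf g^\top+E,\qquad\mathbf u=t\mathbf p+s\mathbf q.$$

We evaluate the three terms of (3.1). The upper block of $V$ is $B+\mathbf u\mathbf g^\top+\mathbf g\mathbf p^\top+s\xi\mathbf g\mathbf g^\top$, and its diagonal is the vector $(\mathbf u+\mathbf p+s\xi\mathbf g)/\sqrt r$. The coefficient $\kappa_jX_{ji}^{m-2}$ equals $\mu+\delta$ on this diagonal, $\delta$ elsewhere in the upper block, and $-\nu$ in the lower block. Hence

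$$\begin{aligned}\sum_i\mathcal A\mathbf x_i^{m-2}\mathbf v_i^2={}&\frac\mu r\big(\|\mathbf u+\mathbf p\|^2+s^2\xi^2\big)+\delta\big(\|B\|_F^2+\|\mathbf u\|^2+\|\mathbf p\|^2+s^2\xi^2\big)\\&-\nu\big(\|\mathbf q\|^2+t^2\xi^2+\|E\|_F^2\big).\end{aligned}$$

The numbers $\mathcal A\mathbf x_i^{m-1}\mathbf v_i$ form the diagonal of $K(X)^\top V=S_0\Omega=\alpha B+\alpha\mathbf u\mathbf g^\top+\nu\mathbf g\mathbf u^\top$. Thus

$$\sum_i(\mathcal A\mathbf x_i^{m-1}\mathbf v_i)^2=\frac{(\alpha+\nu)^2}{r}\|\mathbf u\|^2.$$

Finally,

$$\begin{aligned}\operatorname{tr}(VS_0V^\top)&=\alpha\|V\Pi\|_F^2-\nu\|V\mathbf g\|^2\\&\ge\alpha\big(\|B\|_F^2+\|\mathbf p\|^2+\|\mathbf q\|^2\big)-\nu\big(\|\mathbf u\|^2+\xi^2+\|E\|_F^2\big).\end{aligned}$$

Together these give

$$\frac{H(V)}\lambda\le-c_1\|B\|_F^2-c_2\xi^2-(m-2)\nu\|E\|_F^2+Q_0+Q_1, \tag{4.4}$$

where

$$\begin{aligned}c_1&:=\alpha-(m-1)\delta,\\ c_2&:=\nu\big((m-1)t^2-1\big)-(m-1)s^2\Big(\delta+\frac\mu r\Big),\\ Q_0&:=\nu\|\mathbf u\|^2-(m-1)\nu\|\mathbf q\|^2-\alpha\big(\|\mathbf p\|^2+\|\mathbf q\|^2\big),\\ Q_1&:=\frac{(m-1)\mu}{r}\|\mathbf u+\mathbf p\|^2+(m-1)\delta\big(\|\mathbf u\|^2+\|\mathbf p\|^2\big)+\frac{m(\alpha+\nu)^2}{\lambda r}\|\mathbf u\|^2.\end{aligned}$$

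It remains to show that $c_1,c_2>0$ and that $Q_0+Q_1$ is negative definite in $(\mathbf p,\mathbf q)$. None of these quantities depends on $k$.

**Part III. Case (a).** Here $s=3/5$, $m/r\le0.004$, $|\delta|\le b\le0.0024$ and $mb\le0.0072$. Bernoulli's inequality and (4.2) give

$$0.99\le\alpha\le1,\qquad0<\mu\le1,\qquad\big|\nu-\tfrac54\alpha\big|\le0.0054.$$

Consequently $1.23\le\nu\le1.26$, $\lambda\ge0.98$ and $(\alpha+\nu)^2/\lambda\le5.22$. It follows that

$$c_1\ge0.98,\qquad c_2\ge1.23\cdot0.28-0.36\,(0.0072+0.004)>0.$$

Let $R:=\|\mathbf p\|^2+\|\mathbf q\|^2$. Since $\|\mathbf u\|^2\le R$ and $\|\mathbf u+\mathbf p\|^2\le4R$,

$$Q_1\le(0.016+0.0144+0.0209)R\le0.052R.$$

Using $m-1\ge2$ and then replacing $\nu$ by $\frac54\alpha$, we get

$$Q_0\le-\alpha\big(0.2\|\mathbf p\|^2-1.2\langle\mathbf p,\mathbf q\rangle+3.05\|\mathbf q\|^2\big)+0.011R.$$

The $2\times2$ matrix of the form in parentheses has determinant $0.25$ and trace $3.25$, so its least eigenvalue is at least $1/13$. Therefore

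$$Q_0+Q_1\le(-0.076+0.011+0.052)R=-0.013R.$$

**Part IV. Case (b).** All estimates in this part are for $m\to\infty$, uniformly in $r\ge(2+\eta)m$. We have $b\le1/m$, so $a^{m-1}\ge1/e$ and $|\delta|\le m^{2-m}$. Hence the ratios $\mu/\alpha$, $t\nu/\alpha$ and $\lambda/\alpha$ tend to $1$. Since $(m-1)t^2\to\infty$, both $c_1$ and $c_2$ are eventually positive.

Choose $\theta>0$ with $2(1+\theta)<2+\eta$. Young's inequality gives

$$\begin{aligned}\|\mathbf u\|^2&\le(1+\theta)t^2\|\mathbf p\|^2+(1+\theta^{-1})\|\mathbf q\|^2,\\ \|\mathbf u+\mathbf p\|^2&\le(1+\theta)(1+t)^2\|\mathbf p\|^2+(1+\theta^{-1})\|\mathbf q\|^2.\end{aligned}$$

Substituting these bounds, we find

$$\frac{Q_0+Q_1}{\alpha}\le\Big(\frac{2(1+\theta)m}{r}-1+o(1)\Big)\|\mathbf p\|^2-\Big((1+o(1))\frac mt-O(t^{-2})\Big)\|\mathbf q\|^2.$$

The coefficient of $\|\mathbf p\|^2$ is eventually negative by the choice of $\theta$. So is that of $\|\mathbf q\|^2$, because $m/t=m^{5/4}$ and $t^{-2}=m^{1/2}$. □

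**Example 4.2.** For $m=3$, $r=900$ and $n=901$, case (a) gives the following data, with no rounding:

$$\mathcal A=\sum_{j=1}^{900}\mathbf e_j^3+62.475\,\mathbf e_{901}^3,\qquad X=\begin{bmatrix}I-0.002\,\mathbf 1\mathbf 1^\top\\-0.02\,\mathbf 1^\top\end{bmatrix}.$$

Here $\mathbf 1$ is the vector of ones.

*Proof of Theorem 2.1.* Let $r_0(m)$ be the smaller of the thresholds that Theorem 4.1 provides for the given $m$. First take the tensor (4.3) and the point (4.1), which has no zero entry.

Let $F$ be a frame of components. If $F=[\mathbf e_1,\dots,\mathbf e_r]$, then $\|X-F\|=\|\mathbf y-\mathbf g\|=\sqrt{2+2t}>1$. Otherwise some column $\mathbf f_i$ differs from $\mathbf e_i$. Then $\langle\mathbf x_i,\mathbf f_i\rangle\le\max\{b,w\}<1/2$, and so $\|\mathbf x_i-\mathbf f_i\|>1$.

The least eigenvalue of the multiplier is $-\lambda\nu$. Since $\rho(\mathcal A)\ge\max\{1,c\}$, $\lambda\le1$ and $\nu\le c$, the matrix $S+(m-1)\rho(\mathcal A)^2I$ is positive definite.

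By the implicit function theorem, a nondegenerate local maximizer persists and varies continuously under small changes of the weights. All the properties just established are open conditions. This proves (a) on an open set of weights, and Lemma 3.2(a) gives (b).

For even $m$, every diagonal sign matrix $D$ preserves $\mathcal A$, so $DX$ has the same properties as $X$. Suppose that $DX$ is a signed column permutation of $X$. The entry of largest modulus in column $i$ is in row $i$, so the permutation is trivial. Since $X$ has no zero entry, $D=\pm I$. This proves (c). □

At the point (4.1) we have $G(X)+\sigma X=X(S+\sigma I)$. Thus $X$ is a polar factor of this matrix only if $\sigma\ge\lambda\nu$. In particular, it is not a fixed point of the unshifted iteration.

## 5 The Characterization for Even Orders

We now show that, for even orders, the negative eigenvalue in Theorem 4.1 cannot be avoided.

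**Theorem 5.1 (Exactness and the Multiplier).** *Let $m\ge4$ be even, let $\mathcal A$ be as in (2.1), and let $X$ be a second order KKT point with multiplier $S$. The following are equivalent:*

(a) *$X$ is exact;*

(b) *$S$ is positive semidefinite;*

(c) *$M_{ji}:=\lambda_i\kappa_jX_{ji}^{m-2}\ge0$ for all $i,j$.*

*Proof.* Write $G=G(X)$, so that $G_{ji}=M_{ji}X_{ji}$.

**(a) implies (b).** At an exact point, the $i$-th column of $G$ is $\lambda_i^2\mathbf x_i$. Hence $S=\operatorname{diag}(\lambda_1^2,\dots,\lambda_r^2)$.

**(b) implies (c).** Let $\widetilde X_{ji}:=\operatorname{sign}(\kappa_j)X_{ji}\operatorname{sign}(\lambda_i)$, where $\operatorname{sign}(0):=1$. Then $\widetilde X\in\mathrm{St}(r,n)$ and $\|X^\top\widetilde X\|\le1$. Since $m$ is even and $S$ is positive semidefinite,

$$\sum_{j,i}|M_{ji}|X_{ji}^2=\langle G,\widetilde X\rangle=\operatorname{tr}(SX^\top\widetilde X)\le\operatorname{tr}S=\sum_{j,i}M_{ji}X_{ji}^2.$$

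Thus $M_{ji}\ge0$ whenever $X_{ji}\ne0$, and $M_{ji}=0$ otherwise.

**(c) implies (a).** Suppose that some column with $\lambda_i\neq0$ is not a component. Since $\sum_jM_{ji}X_{ji}^2=\lambda_i^2$, this column has an entry with $M_{ji}>0$, and necessarily $|X_{ji}|<1$.

Among all positions with $|X_{ji}|<1$, choose $(j,i)$ so that $M:=M_{ji}$ is largest, and put $x:=X_{ji}$. Then $M>0$ and $0<|x|<1$. The rows and columns of $X$ have norm at most $1$. All other entries of row $j$ and column $i$ therefore have modulus less than $1$, and

$$\Sigma:=\sum_{l\ne j}M_{li}X_{li}^2+\sum_{l\ne i}M_{jl}X_{jl}^2\le2M(1-x^2). \tag{5.1}$$

Consider the tangent vector $V:=(\mathbf e_j\mathbf x_i^\top-\mathbf x_i\mathbf e_j^\top)X$. We have $V_{ji}=1-x^2$. Its other entries in row $j$ and column $i$ are $-x$ times those of $X$. The symmetric matrix $T:=XSX^\top=GX^\top$ satisfies

$$\operatorname{tr}(VSV^\top)=\mathbf x_i^\top T\mathbf x_i+\mathbf e_j^\top T\mathbf e_j-2x\,\mathbf e_j^\top T\mathbf x_i=\Sigma.$$

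Discarding nonnegative terms in (3.1), we get

$$H(V)\ge(m-1)\big(M(1-x^2)^2+x^2\Sigma\big)-\Sigma.$$

By (5.1), $2M(1-x^2)^2+2x^2\Sigma\ge(1+x^2)\Sigma\ge\Sigma$. Hence $H(V)\ge(m-3)M(1-x^2)^2>0$, a contradiction. □

**Corollary 5.2 (Removing the Spurious Points).** *Let $m\ge4$ be even and let $\mathcal A$ be odeco. Suppose that $n\ge r+\operatorname{rank}\mathcal A$, or that all nonzero weights have the same sign. Then every second order KKT point is exact. If moreover $r\ge\operatorname{rank}\mathcal A$, then $\mathcal A=\sum_i\lambda_i\mathbf x_i^m$ at every local maximizer.*

*Proof.* If the weights have one sign, then Theorem 5.1(c) holds. Suppose instead that $n\ge r+\operatorname{rank}\mathcal A$. Let $X_0$ consist of the rows of $X$ with $\kappa_j=0$. It has at least $r$ rows, and the KKT condition gives $X_0S=0$. If $X_0$ has rank $r$, then $S=0$.

Otherwise there is a unit vector $\mathbf z_0$, supported on these rows, with $X^\top\mathbf z_0=0$. For every $\mathbf u\in\mathbb R^r$ we then have $0\ge H(\mathbf z_0\mathbf u^\top)=-\mathbf u^\top S\mathbf u$. In both cases Theorem 5.1(b) holds.

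For the last claim, suppose that an exact point misses a component. As $r\ge\operatorname{rank}\mathcal A$, it has a column $\mathbf x_i$ with $\lambda_i=0$. Let $W$ be the orthogonal complement of the columns with nonzero coefficient. It contains $\mathbf x_i$ and the missing component. The form $\mathcal A\mathbf x^m$ is thus not identically zero on $W$, and its zeros are nowhere dense in the unit sphere of $W$. An arbitrarily small rotation of $W$ therefore increases $f$, so the point is not a local maximizer. □

The condition $n\ge r+\operatorname{rank}\mathcal A$ can always be arranged, without knowing the components, by regarding $\mathcal A$ as a tensor on $\mathbb R^{n+r}$.

## 6 The Full Rank Case

For $r=n$ there is no omitted component towards which the reflection can tilt. However, a small loss of orthogonality among the components has the same effect. Such a loss occurs when the data are whitened inexactly.

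**Theorem 6.1 (Instability at Full Rank).** *Let $m\ge3$, $r=n\ge250m$ and $\tau:=15m/n$. Let $D:=I-\tau\mathbf g\mathbf g^\top$ and $\mathcal A:=\sum_j(D\mathbf e_j)^m$. Then*

$$\Big\|\mathcal A-\sum_j\mathbf e_j^m\Big\|\le\frac{15m^2}{n},$$

*and $X:=I-2\mathbf g\mathbf g^\top$ is a nondegenerate local maximizer of (2.2) that is not global.*

*Proof.* Applying $\mathbf g\mathbf g^\top$ in one mode of $\sum_j\mathbf e_j^m$ gives a tensor of norm $1$. Since $\|D\|\le1$, replacing $I$ by $D$ one mode at a time bounds the distance by $m\tau$.

Put $t:=1-\tau$, and define $a,b$ and the quantities (4.2) as before. The matrix $DX=\Pi-t\mathbf g\mathbf g^\top$ is the upper block of (4.1). Since $\mathcal A\mathbf x^m=\sum_j(D\mathbf x)_j^m$,

$$K(X)=D(\alpha\Pi+\beta\mathbf g\mathbf g^\top)=X(\alpha\Pi-t\beta\,\mathbf g\mathbf g^\top).$$

Thus $X$ is a KKT point with all $\lambda_i$ equal to $\lambda:=\alpha-(\alpha+t\beta)/n$.

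A tangent vector has the form $V=X\Omega=B+\mathbf u\mathbf g^\top+\mathbf g\mathbf u^\top$, and $DV=B+\mathbf u\mathbf g^\top+t\mathbf g\mathbf u^\top$. The computation in Part II of the proof of Theorem 4.1 now gives

$$\frac{H(V)}\lambda=-\big(\alpha-(m-1)\delta\big)\|B\|_F^2+c_3\|\mathbf u\|^2,$$

where

$$c_3:=(m-1)\Big(\frac{\mu(1+t)^2}{n}+\delta(1+t^2)\Big)+\frac{m(\alpha+t\beta)^2}{\lambda n}-(\alpha-t\beta).$$

Here $|\delta|\le b\le2/n$, $0.99\le\alpha\le1$, $\mu\le1$, $0<t\beta\le1.01$ and $\lambda\ge0.98$. In particular $\alpha>(m-1)\delta$. Since $\alpha-t\beta=\tau\alpha+t(1+t)\delta$,

$$nc_3\le8(m-1)+4.2m-14.85m+4<0.$$

Hence $H$ is negative definite.

Finally, let $\phi(x):=(1-x)^m+(n-1)(-x)^m$. Then $f(X)=n\phi(b)^2$, $f(I)=n\phi(\tau/n)^2$ and $\phi(b)=\lambda>0$. On $[0,2/n]$ we have $\phi'(x)\le-m(0.99-nx^2)<0$. As $\tau/n<b$, it follows that $f(I)>f(X)$. □

For even $m$, every local maximizer of the unperturbed problem is global, by Corollary 5.2. Theorem 6.1 shows that this property has no stability radius independent of the dimension. It can also fail for an exactly odeco tensor when the columns are weighted unequally.

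**Corollary 6.2 (Weighted Contrasts).** *Let $m\ge3$ and $n>250m$. There is an odeco tensor $\mathcal A$ of rank $n$ such that, for all small $\omega>0$, the function*

$$\sum_{i<n}(\mathcal A\mathbf x_i^m)^2+\omega(\mathcal A\mathbf x_n^m)^2$$

*has a nondegenerate local maximizer on $\mathrm{St}(n,n)$ with no zero entry.*

*Proof.* Apply Theorem 4.1(a) with $r=n-1$. Deleting the last column is a local diffeomorphism from $\mathrm{St}(n,n)$ to $\mathrm{St}(n-1,n)$. Hence $[X,\mathbf z]$ is a nondegenerate local maximizer for $\omega=0$, and it has no zero entry. Both properties persist for small $\omega$. □

## 7 Conclusions

Convergence to a strict local maximizer, even at a linear rate, does not guarantee that a simultaneous method has found components of an odeco tensor. The guarantee available in rank one fails at every order $m\ge3$ when $n>r\ge250m$. For even orders, a failure is detected by a negative eigenvalue of the multiplier and is prevented by appending zero coordinates.

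Two questions remain open. We have only an upper bound, asymptotic to $2m$, for the least rank at which spurious local maximizers occur. We have also not decided whether they occur for the unweighted objective with $r=n$, when the order is odd or the weights have mixed signs. By Corollary 6.2, an argument that excludes them there cannot apply to arbitrary positive weightings of the columns.
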